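# Computing and Certifying Left Singular Vectors from Fewer Rows than the Stable Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to approximate the singular value decomposition of a large matrix $A$ is to sample some rows, factor the sample, and obtain each left singular vector from one product with $A$. The usual guarantees require more rows than the stable rank $r=\sum_j\sigma_j^2/\sigma_1^2$, and the right singular vectors do need that many. This paper shows that the left singular vectors can need far fewer rows, and that computing them is easier than bounding their error. Let $r_2=\sum_j\sigma_j^4/\sigma_1^4$, which can stay bounded while $r$ diverges. If the leading left singular vector has bounded coherence and the relative spectral gap is bounded below, then $\Theta(r_2/\epsilon^2)$ rows are necessary and sufficient to compute it to accuracy $\epsilon$. To certify this accuracy from the sketch alone, $\Theta(r_2/\epsilon^2+(r/\epsilon)^{2/3})$ rows are necessary and sufficient. The upper bounds are non-asymptotic, have no logarithmic factors, assume no random model for $A$, and extend to the $k$th singular vector for any fixed $k$. They are attained by small semidefinite programs, and they are false for the usual sketched SVD.

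## 1 Introduction

Row sampling is one of the oldest randomized methods for the singular value decomposition (SVD), going back to Frieze et al. (2004) and Drineas et al. (2006). Its cost is usually described by the stable rank $r$ of the input. Rudelson and Vershynin (2007) showed that $O(r\log r)$ rows give a sketch whose Gram matrix has any fixed relative error in the operator norm. When there is a spectral gap, accuracy of the leading singular vectors follows.

A complementary line of work estimates the error after the sketch has been drawn. Lopes, Erichson and Mahoney (2020) proposed a bootstrap for this purpose, and proved that it is consistent when the number of columns is fixed. The left singular vectors have a special place in their method. They are *computed* with the help of the full matrix, yet their error is *estimated* from the sketch alone.

This asymmetry suggests a question that disappears in fixed dimension. Since the left vectors benefit from a product with the full matrix, can they be accurate when the sketch is too small to reveal the right vectors? If so, can the user tell from the sketch that they are accurate? This paper determines the number of rows needed for each task.

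### 1.1 Preliminaries on SVD and Row Sampling

**Spectral quantities.** Let $A=\sum_j\sigma_ju_jv_j^\top\in\mathbb R^{n\times d}$ be deterministic, with nonzero rows $a_1,\dots,a_n$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. Put $\lambda_j=\sigma_j^2$, with $\lambda_0=\infty$ and $\lambda_j=0$ beyond the rank. Define

$$H=\|AA^\top\|_F,\qquad r(A)=\frac{\sum_j\sigma_j^2}{\sigma_1^2},\qquad r_2(A)=\frac{\sum_j\sigma_j^4}{\sigma_1^4}=\frac{H^2}{\lambda_1^2}.$$

Then $1\le r_2(A)\le r(A)$, and the two are far apart when $A$ has many small singular values. Errors of unit vectors are measured by the sine distance $\rho(x,x')=\sqrt{1-(x^\top x')^2}$. The normalization of the zero vector is taken to be zero, so its error is 1.

**Sketched SVD.** Given positive probabilities $p_1,\dots,p_n$, let $S\in\mathbb R^{t\times n}$ have independent rows, each equal to $e_l^\top/\sqrt{tp_l}$ with probability $p_l$. The sketch is $\tilde A=SA$. Write

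$$R=\max_l\|a_l\|_2^2/p_l.$$

For *squared-length sampling*, $p_l=\|a_l\|_2^2/\|A\|_F^2$, and then $R=\|A\|_F^2=\|\tilde A\|_F^2$ can be read from the sketch. The usual method takes the $k$th right singular vector $\tilde v_k$ of $\tilde A$ and returns $\tilde u_k=A\tilde v_k/\|A\tilde v_k\|_2$.

### 1.2 The Computation and Certification Problems

We retain the final product with $A$, but allow any vector derived from the sketch to take the place of $\tilde v_k$.

**Problem formulation.** A *procedure* is a possibly randomized map from $\tilde A$ to a vector $\hat w\in\mathbb R^d$ and a number $\hat q\in[0,1]$. Its approximation to $u_k$ is

$$\hat u_k=A\hat w/\|A\hat w\|_2.$$

The *computation problem* asks how large $t$ must be to achieve $\rho(\hat u_k,u_k)\le\epsilon$ with probability $1-\alpha$.

In the *certification problem*, the number $\hat q$ must satisfy

$$\mathbb P\big(\rho(\hat u_k,u_k)\le\hat q\big)\ge1-\alpha\tag{1.1}$$

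whatever the singular values of $A$ may be. The question is then how large $t$ must be before $\hat q\le\epsilon$. In both problems, the user supplies a bound on the coherence of $u_1,\dots,u_k$. Nothing is assumed about the other singular vectors.

### 1.3 Main Contributions and Related Work

For squared-length sampling with $k=1$, bounded coherence, a relative gap bounded below, and small $\epsilon$, the worst-case answers are as follows.

| Task | Number of rows |
|---|---|
| Compute $u_1$ to accuracy $\epsilon$ | $\Theta(r_2/\epsilon^2)$ |
| Compute $u_1$ and certify accuracy $\epsilon$ | $\Theta\big(r_2/\epsilon^2+(r/\epsilon)^{2/3}\big)$ |
| Compute $v_1$ to accuracy $1/2$ | $\Omega(r)$ |

The first two lines are the main results. For computation, we also obtain the optimal dependence on the coherence and the gap, and the upper bound holds for arbitrary sampling probabilities. A new method is needed: the usual vector $\tilde u_1$ can have error $0.99$ on inputs where ours has a certified error of $O(t^{-1/2})$.

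The closest statistical work concerns principal component scores. It is known that scores can be consistent when principal directions are not, and that it helps to split the sample or delete the diagonal of the Gram matrix (Yata and Aoshima, 2010; Cai et al., 2021; Abbe et al., 2022). In particular, the Frobenius norm of the noise covariance appears in the conditions of Abbe et al. (2022). These results rely on distributional assumptions, such as sub-Gaussian noise, that sampled rows of a general matrix need not satisfy. Koltchinskii and Giné (2000) proved consistency of the spectrum of a diagonal-deleted kernel matrix assuming only square integrability, but their rates need further conditions.

In numerical linear algebra, Swartworth and Woodruff (2024) estimate the eigenvalues of a symmetric matrix $K$ to within $\epsilon\|K\|_F$ from $\epsilon^{-2}\,\mathrm{polylog}(n/\epsilon)$ sampled indices. Bhattacharjee et al. (2026) treat eigenvectors in the same sampling models. The Frobenius guarantee needs no coherence assumption, but it samples according to the row norms of $K$. For $K=AA^\top$, those norms are not available in our setting. The alternative guarantee for uniform sampling has error scale $n\max_{l,l'}|K_{ll'}|\ge\|A\|_F^2$, which brings back the stable rank.

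**Other related work.** Lopes et al. (2023) analyze the bootstrap for the operator-norm error of a sketch under spectral decay. Lower bounds for estimating or certifying Frobenius errors are given by Lazzarino et al. (2026) and Liu and Qu (2026). In nonparametric regression, it has long been known that valid confidence sets can be forced to be larger than the estimation error (Li, 1989).

Several ingredients of our proofs come from elsewhere. Guédon and Vershynin (2016) used semidefinite programs with bounded diagonal to overcome poor spectral concentration in sparse graphs. The convex hull of projection matrices was used for sparse PCA by Vu et al. (2013). Gaussian rounding was used to bound a random semidefinite program without logarithmic loss by Depersin and Lecué (2022). Our estimate of $H$ is the second-order spectral moment estimate in Kong and Valiant (2017), and its limitation is the birthday obstruction familiar from collision testing (Goldreich and Ron, 2000).

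## 2 Method for Computation and Certification

**Intuition.** Suppose an oracle supplied the sampled entries $Su_k$. Then $A\tilde A^\top(Su_k)$ would be an unbiased estimate of $\lambda_ku_k$. For bounded coherence, its mean squared error is $O(H^2/t)$, which does not involve the stable rank. It is therefore enough to recover the short vector $Su_k\in\mathbb R^t$.

This vector is an approximate eigenvector of $M=\mathrm{off}(\tilde A\tilde A^\top)$, where $\mathrm{off}(\cdot)$ sets the diagonal to zero. The difficulty is that $M$ can have larger, spurious eigenvalues, caused by a few sampled rows that happen to be strongly correlated. We exclude their influence by searching only among vectors with small entries.

**A convex search region.** Given a coherence bound $\mu\ge k$, define the following sets of symmetric $t\times t$ matrices for $0\le j\le k$:

$$\mathcal Z_j=\big\{Z:\ 0\preceq Z\preceq I,\ \ \operatorname{tr}Z=j,\ \ Z_{ii}\le2\mu/t\text{ for all }i\big\}.$$

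When $t\ge k$, the set $\mathcal Z_j$ contains $(j/t)I$. We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$.

---

**Algorithm 1** (Left singular vector with an error bound).

**Input:** The sketch $\tilde A$, the index $k$, and the bound $\mu$. Step 3 also uses $R$ and a constant $c_\star$.

1. Form $M=\mathrm{off}(\tilde A\tilde A^\top)$. Compute $\ell_j=\max_{Z\in\mathcal Z_j}\langle M,Z\rangle$ for $j=k-1,k$, and put $\hat\lambda=\ell_k-\ell_{k-1}$.

2. Let $\hat Z$ minimize $\mathrm{res}(Z):=\langle(M-\hat\lambda I)^2,Z\rangle^{1/2}$ over $\mathcal Z_1$. Let $y$ be a leading unit eigenvector of $\hat Z$, and put $\hat w=\tilde A^\top y$.

3. Compute
$$\hat\delta=c_\star\sqrt{\mu/t}\,\big(\|M\|_F+R/t\big),$$
$$\hat\rho^{\,2}=\max\big\{1-y^\top Zy:\ Z\in\mathcal Z_1,\ \mathrm{res}(Z)\le\hat\delta\big\}.$$
If this program is infeasible or $\hat\lambda\le0$, put $\hat q=1$. Otherwise, put $\hat q=\min\{1,\,c_\star(\hat\rho+\hat\delta/\hat\lambda)\}$.

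**Return:** $\hat\lambda$, $\hat w$ and $\hat q$.

---

**Remarks.** Step 3 measures how far $y$ can be from any vector that could plausibly be the normalization of $Su_k$. For this reason, the user does not need to know the spectral gap. The term $R/t$ allows for correlations between rows that are too rare to occur among the roughly $t^2$ sampled pairs.

## 3 Computational Considerations

**Passes over the matrix.** Algorithm 1 does not access $A$, and forming $\hat u_k$ takes one matrix-vector product. With uniform sampling, this product is the only pass needed to compute $\hat u_k$. Squared-length sampling also needs the row norms.

**Processing cost.** Forming $M$ takes $O(t^2d)$ operations. The main remaining work consists of at most four semidefinite programs in $t\times t$ matrices, whose size is independent of $n$ and $d$. Our analysis assumes that they are solved exactly. They cost more than an SVD of the same sketch, so the saving is in the number of sampled rows.

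## 4 Theory

**Theoretical setup.** Fix $\alpha\in(0,1)$ and an index $k$ with $\sigma_k>0$. For Algorithm 1, assume that $t\ge k$ is even. Let

$$\Delta=\min\{\lambda_{k-1}-\lambda_k,\ \lambda_k-\lambda_{k+1}\},$$

and interpret division by $\Delta=0$ as $+\infty$. There are no restrictions on $n$ or $d$.

**Assumption C.** *For every $l\in\{1,\dots,n\}$, we have $\sum_{j\le k}(e_l^\top u_j)^2\le\mu p_l$.*

**Remarks.** Summing over $l$ gives $\mu\ge k$. For uniform sampling, this is the usual incoherence condition on the leading $k$ left singular vectors. If singular values are tied, any SVD satisfying the assumption may be used.

**Theorem 1 (Computation).** *There is a constant $C$ depending only on $(k,\alpha)$ such that, for any matrix and sampling probabilities satisfying Assumption C, the following hold with probability at least $1-\alpha$:*

$$|\hat\lambda-\sigma_k^2|\le C\sqrt{\frac\mu t}\,H,\qquad\rho(\hat u_k,u_k)\le C\sqrt{\frac\mu t}\,\frac H\Delta.$$

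**Theorem 2 (Certification).** *There are constants $c_\star$ and $C$ depending only on $(k,\alpha)$ such that, for any matrix and sampling probabilities satisfying Assumption C, the following holds with probability at least $1-\alpha$:*

$$\rho(\hat u_k,u_k)\ \le\ \hat q\ \le\ C\sqrt{\frac\mu t}\,\frac{H+R/t}{\Delta}.$$

*In particular, (1.1) holds without any gap assumption.*

For the lower bounds, take $k=1$ and squared-length sampling. Let $\mu(A)=\max_l(e_l^\top u_1)^2/p_l$ and $\gamma(A)=1-\lambda_2/\lambda_1$. Given numbers $\mu,\gamma,r,r_2$, define two classes of matrices of arbitrary size:

$$\mathcal A=\{A:\ \mu(A)\le\mu,\ \gamma(A)\ge\gamma,\ r(A)\le r\},\qquad\mathcal A_0=\{A\in\mathcal A:\ r_2(A)\le r_2\}.$$

Also put

$$T_1=\frac1\gamma\sqrt{\frac{\mu r_2}t},\qquad T_2=\frac{\sqrt\mu\,r}{t^{3/2}}.$$

On $\mathcal A_0$, Theorems 1 and 2 give an error of $O(T_1)$ and a certificate of $O(T_1+T_2/\gamma)$.

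**Theorem 3 (Lower bounds).** *There is an absolute constant $c>0$ with the following property. Let $\mu\ge2$, $r_2\ge3$, $r\ge\mu r_2$, $0<\gamma\le1/2$ and $t\ge1$. Consider any procedure, which may depend on these numbers.*

*(a) There is $A\in\mathcal A_0$ such that $\mathbb P\big(\rho(\hat u_1,u_1)\ge c\min\{1,T_1\}\big)\ge1/3$.*

*(b) If (1.1) holds with $\alpha=1/10$ for every $A\in\mathcal A$, then there is $A\in\mathcal A_0$ such that*
$$\mathbb P\big(\hat q\ge c\min\{1,T_1+T_2\}\big)\ge1/5.$$

*(c) If $t\le r/220$, then there is $A\in\mathcal A_0$ such that*
$$\mathbb P\big(\rho(\hat w/\|\hat w\|_2,v_1)^2\ge1-110\,t/r\big)\ge3/4.$$

**Remarks.** In this range of parameters, Theorem 1 is optimal jointly in $\mu$, $r_2$, $\gamma$ and $t$. Theorem 2 is optimal when $\gamma$ is bounded below. We have not determined whether the factor $1/\gamma$ multiplying $T_2$ is necessary. The distinction between the two classes matters in (b), because a user who already knew a bound on $r_2(A)$ could simply quote Theorem 1.

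The proofs are in the appendix. Their main tool is Lemma 4, which shows that the quadratic form of $\mathrm{off}(SKS^\top)$ on $\mathcal Z_1$ is at most $\|K\|_{\rm op}+O(\sqrt{\mu/t}\,\|K\|_F)$ for every symmetric $K$, with any fixed probability. The coefficient of $\|K\|_{\rm op}$ is exactly 1, and this allows arbitrarily small gaps.

## 5 Examples

This section gives two analytical examples. We do not report numerical experiments.

### 5.1 Slowly decaying singular values

Let $\sigma_j=j^{-\beta}$ for $j\le d$, with fixed $1/4<\beta<1/2$, and let the left singular vectors be normalized columns of a Hadamard matrix. Then $\mu(A)=1$, the gap is constant, $r_2(A)\asymp1$, and $r(A)\asymp d^{1-2\beta}$. At a fixed accuracy, the stable-rank guarantee asks for order $d^{1-2\beta}\log d$ rows. Algorithm 1 computes $u_1$ from $O(1)$ rows, and certifies it from $O(d^{(2-4\beta)/3})$ rows.

### 5.2 Failure of the usual sketched SVD

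**Proposition 1.** *For every $t\ge2000$, there is a matrix with $\mu(A)=1$, $\gamma(A)\ge1/2$, $r_2(A)\le10^5+1$ and $r(A)=100t+1$ such that squared-length sampling gives*
$$\mathbb P\big(\rho(\tilde u_1,u_1)\ge0.99\big)\ge0.9.$$

On these matrices, both the error and the certificate of Algorithm 1 are $O(t^{-1/2})$. Deleting the diagonal would not by itself repair $\tilde u_1$. Under squared-length sampling, the diagonal of $\tilde A\tilde A^\top$ is constant, so deleting it leaves the eigenvectors unchanged.

## 6 Conclusion

For incoherent left singular vectors, the cost of row sampling is governed by the fourth powers of the singular values. The stable rank enters, with exponent $2/3$, when the error must also be bounded from the sketch. Hence, when $r_2\ll t\ll r^{2/3}$, an accurate answer can be computed, but in the worst case no valid error bound based on the sketch can confirm it.

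These results concern rates, and the constant $c_\star$ supplied by the proof is conservative. It remains open to obtain nearly exact coverage at such sketch sizes, as the bootstrap does in fixed dimension.

## A Proofs

Section A.1 derives Theorems 1 and 2 from the deterministic lemmas in Section A.2 and the probabilistic lemmas in Section A.3. Theorem 3 and Proposition 1 are proved in Sections A.4 and A.5.

### A.1 Proofs of Theorems 1 and 2

#### A.1.1 Notation and the main event

Let $s_1,\dots,s_t\in\mathbb R^n$ be the rows of $\sqrt tS$. They are i.i.d. with $\mathbb E[s_is_i^\top]=I$. Put

$$K=AA^\top,\qquad\eta=\sqrt{\mu/t},\qquad\delta=\eta H.$$

Thus $M=\mathrm{off}(SKS^\top)$ and $A\hat w=KS^\top y$. Note that $\Delta\le\lambda_k\le H$.

Let $U=[u_1,\dots,u_k]$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $\Phi=SU$. Assumption C says that $\|U^\top s_i\|_2^2\le\mu$, so the rows of $\Phi$ have norm at most $\eta$. Let $\Phi_j$ consist of the first $j$ columns of $\Phi$, and let $\phi=Su_k/\|Su_k\|_2$. A matrix with $t$ rows and at most $t$ columns is called *flat* if each row has norm at most $4\eta$. The letter $C$ denotes a constant that depends only on $(k,\alpha)$ and may change from line to line.

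Let $C_0=1200k^2/\alpha$, and let $\mathcal E$ be the event that the following five statements hold.

- **(E1)** $\|\Phi^\top\Phi-I\|_F\le C_0\eta$, $\ \|M\Phi-\Phi\Lambda\|_F\le C_0\delta$, and $\|KS^\top\Phi-U\Lambda\|_F\le C_0\delta$.
- **(E2)** If $1\le j\le k$ and $F$ is flat with $\Phi_j^\top F=0$ and $\|F\|_F^2\le k$, then $\langle F,MF\rangle\le\lambda_{j+1}\|F\|_F^2+C_0\delta$.
- **(E3)** If $\Delta>0$ and $F$ is flat with $\Phi^\top F=0$ and $\|F\|_F\ge C_0\delta/\Delta$, then $\langle F,MF\rangle\le(\lambda_k-\Delta/2)\|F\|_F^2$.
- **(E4)** If $h$ is a flat vector with $\Phi^\top h=0$, then $\|KS^\top h\|_2\le C_0(\lambda_k\|h\|_2+\delta)$.
- **(E5)** $\|M\|_F\le C_0H$ and $H\le C_0(\|M\|_F+R/t)$.

Lemma 5 shows that $\mathbb P(\mathcal E)\ge1-\alpha$. We work on $\mathcal E$ for the rest of Section A.1. Since $\|Z\|_F\le\sqrt j$ on $\mathcal Z_j$, we always have

$$|\hat\lambda|\le2\sqrt k\,\|M\|_F.\tag{A.1}$$

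#### A.1.2 Proof of Theorem 1

If $C_0\eta>1/2$, then $\Delta\le H\le2C_0\delta$. Both claims follow from (A.1), (E5), and $\rho\le1$.

Now suppose $C_0\eta\le1/2$. Lemma 1 gives a constant $C_1\ge1$ such that

$$|\hat\lambda-\lambda_k|\le C_1\delta,\qquad\phi\phi^\top\in\mathcal Z_1,\qquad\mathrm{res}(\hat Z)\le\mathrm{res}(\phi\phi^\top)\le C_1\delta.\tag{A.2}$$

This proves the first claim.

If $y^\top\hat Zy\ge1/2$, then $yy^\top\preceq2\hat Z$, because $y$ is an eigenvector of $\hat Z$. In that case $\|y\|_\infty\le2\eta$ and $\|(M-\hat\lambda I)y\|_2\le\sqrt2C_1\delta$. Lemma 2(b) therefore gives a constant $C_2$ such that

$$y^\top\hat Zy\ge\tfrac12\quad\Longrightarrow\quad\rho(\hat u_k,u_k)\le C_2\big(\rho(y,\phi)+\delta/\lambda_k\big).\tag{A.3}$$

Neither (A.2) nor (A.3) uses a gap.

Suppose $\Delta>0$, and put $\xi^2=1-\phi^\top\hat Z\phi$. Lemma 2(a), applied to $\hat Z^{1/2}$, gives $\xi\le C\delta/\Delta$. If $\xi^2\le1/2$, then $y^\top\hat Zy\ge1/2$, and

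$$\rho(y,\phi)^2=\langle yy^\top,I-\phi\phi^\top\rangle\le2\langle\hat Z,I-\phi\phi^\top\rangle=2\xi^2.$$

The second claim then follows from (A.3) and $\lambda_k\ge\Delta$. If $\xi^2>1/2$, the second claim and the bound $\rho(y,\phi)^2\le2\xi^2$ are both trivial. In either case, we have also shown

$$\rho(y,\phi)\le C\delta/\Delta.\tag{A.4}$$

∎

#### A.1.3 Proof of Theorem 2

The constants $C_0,C_1,C_2$ do not involve Step 3 of the algorithm, so we may set

$$c_\star=\max\{4C_0\sqrt k,\ C_0C_1,\ 2C_2\}.$$

If $C_0\eta>1/2$ and $\hat\lambda>0$, then (A.1) gives $\hat\delta/\hat\lambda\ge c_\star\eta/(2\sqrt k)\ge1$. Hence $\hat q=1$ whenever $C_0\eta>1/2$, and both inequalities of the theorem are trivial in that case.

Assume from now on that $C_0\eta\le1/2$. By (E5),

$$C_1\delta\le\hat\delta\le c_\star C_0\,\eta\,(H+R/t).\tag{A.5}$$

Together with (A.2), this shows that $\hat Z$ and $\phi\phi^\top$ are feasible in Step 3. Consequently,

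$$y^\top\hat Zy\ge1-\hat\rho^{\,2},\qquad\rho(y,\phi)\le\hat\rho,\qquad|\hat\lambda-\lambda_k|\le\hat\delta.$$

*Validity.* We may assume $\hat q<1$. Then $\hat\rho\le1/2$ and $\hat\delta\le\hat\lambda/2$, so $y^\top\hat Zy\ge1/2$ and $\lambda_k\ge\hat\lambda/2$. By (A.3),

$$\rho(\hat u_k,u_k)\le C_2(\hat\rho+2\hat\delta/\hat\lambda)\le\hat q.$$

*Size.* By (A.5), it suffices to prove $\hat q\le C\hat\delta/\Delta$. We may assume $\hat\delta\le\Delta/2$, and then $\hat\lambda\ge\Delta/2$. For any feasible $Z$, Lemma 2(a) and (A.4) give

$$\sqrt{1-y^\top Zy}=\|(I-yy^\top)Z^{1/2}\|_F\le\|(I-\phi\phi^\top)Z^{1/2}\|_F+\rho(y,\phi)\le C\hat\delta/\Delta.$$

Here we used $\|yy^\top-\phi\phi^\top\|_{\rm op}=\rho(y,\phi)$. Thus $\hat\rho$ and $\hat\delta/\hat\lambda$ are both at most $C\hat\delta/\Delta$. ∎

### A.2 Deterministic lemmas

Throughout this section, assume that $\mathcal E$ holds and $C_0\eta\le1/2$. For $1\le j\le k$, let $P_j=\Phi_j\Phi_j^\dagger$ be the projection onto the range of $\Phi_j$, and let $Q_j=I-P_j$. Put $\Lambda_j=\operatorname{diag}(\lambda_1,\dots,\lambda_j)$ and $D_j=M\Phi_j-\Phi_j\Lambda_j$.

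By (E1), the eigenvalues of $\Phi_j^\top\Phi_j$ lie in $[1/2,3/2]$. Since $Q_jMP_j=Q_jD_j\Phi_j^\dagger$, it follows that

$$\|\Phi_j^\dagger\|_{\rm op}\le\sqrt2,\qquad(P_j)_{ii}\le2\eta^2,\qquad\|Q_jMP_j\|_F\le C\delta.\tag{A.6}$$

In particular, if $\|Y\|_{\rm op}\le1$ and the rows of $Y$ have norm at most $2\eta$, then the rows of $Q_jY$ have norm at most $(2+\sqrt2)\eta\le4\eta$.

**Lemma 1.** *We have $|\hat\lambda-\lambda_k|\le C\delta$. Also, $\phi\phi^\top\in\mathcal Z_1$ and $\mathrm{res}(\phi\phi^\top)\le C\delta$.*

*Proof.* Since $\ell_0=0$, the first claim follows once we show $|\ell_j-\operatorname{tr}\Lambda_j|\le C\delta$ for $1\le j\le k$. Write $P=P_j$ and $Q=Q_j$.

In the basis given by the columns of $\Phi_j$, the compression of $M$ to the range of $P$ has matrix $\Lambda_j+\Phi_j^\dagger D_j$. Hence

$$|\langle M,P\rangle-\operatorname{tr}\Lambda_j|\le C\delta.$$

Moreover, each eigenvalue of this compression lies within $\|\Phi_j^\dagger D_j\|_{\rm op}$ of a diagonal entry of $\Lambda_j$, so it is at least $\lambda_j-C\delta$. By (A.6), $P\in\mathcal Z_j$, which gives $\ell_j\ge\operatorname{tr}\Lambda_j-C\delta$.

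For the reverse inequality, take $Z\in\mathcal Z_j$ and put $z=\operatorname{tr}(QZQ)\le k$. Write

$$\langle M,Z\rangle=\langle M,PZP\rangle+2\langle QMP,Z\rangle+\langle M,QZQ\rangle.$$

The matrix $P-PZP$ is positive semidefinite, is supported on the range of $P$, and has trace $z$. So the first term is at most $\langle M,P\rangle-(\lambda_j-C\delta)z$. The second is at most $C\delta$ by (A.6). The third is at most $\lambda_{j+1}z+C_0\delta$, by (E2) applied to the flat matrix $QZ^{1/2}$. Since $\lambda_{j+1}\le\lambda_j$, the sum is at most $\operatorname{tr}\Lambda_j+C\delta$.

Finally, $\|Su_k\|_2^2\ge1/2$ gives $\phi_i^2\le2\eta^2$, so $\phi\phi^\top\in\mathcal Z_1$. By (E1), $\|(M-\lambda_kI)\phi\|_2\le\sqrt2C_0\delta$. Replacing $\lambda_k$ by $\hat\lambda$ adds at most $C\delta$. ∎

**Lemma 2.** *Let $\tau\ge\delta$. Let $Y$ have $t$ rows and at most $t$ columns, with row norms at most $2\eta$. Suppose $\|Y\|_F=1$ and $\|(M-\hat\lambda I)Y\|_F\le\tau$.*

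*(a) If $\Delta>0$, then $\|(I-\phi\phi^\top)Y\|_F\le C\tau/\Delta$.*

*(b) If $Y$ is a vector and $x=KS^\top Y$, then $\rho(x/\|x\|_2,u_k)\le C\big(\rho(Y,\phi)+\tau/\lambda_k\big)$.*

*Proof.* Write $Y=\Phi B+F$, where $B=\Phi^\dagger Y$ and $F=Q_kY$. Then $\|B\|_F\le\sqrt2$ and $F$ is flat. Lemma 1 and (E1) give

$$\big\|\Phi(\Lambda-\lambda_kI)B+(M-\lambda_kI)F\big\|_F\le C\tau.\tag{A.7}$$

By (A.6), the matrix $P_k(M-\lambda_kI)F=P_kMQ_kY$ has Frobenius norm at most $C\delta$. Applying $P_k$ inside (A.7) therefore yields

$$\|(\Lambda-\lambda_kI)B\|_F\le C\tau.\tag{A.8}$$

(a) Taking the inner product of the matrix in (A.7) with $F$ gives $\langle F,(\lambda_kI-M)F\rangle\le C\tau\|F\|_F$. By (E3), either $\|F\|_F<C_0\delta/\Delta$, or the left side is at least $(\Delta/2)\|F\|_F^2$. In both cases, $\|F\|_F\le C\tau/\Delta$.

By (A.8), the first $k-1$ rows of $B$ have Frobenius norm at most $C\tau/\Delta$. The last row multiplies the column $Su_k$, which is annihilated by $I-\phi\phi^\top$. This proves (a).

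(b) Put $\rho_0=\rho(Y,\phi)$, and choose the sign of $Y$ so that $\|Y-\phi\|_2\le\sqrt2\rho_0$. Let $b=1/\|Su_k\|_2\ge\sqrt{2/3}$. Since $Q_k\phi=0$ and $\Phi^\dagger\phi=be_k$, we have $\|F\|_2\le\sqrt2\rho_0$ and $\|B-be_k\|_2\le2\rho_0$. Now

$$x-b\lambda_ku_k=(KS^\top\Phi-U\Lambda)B+U(\Lambda-\lambda_kI)B+\lambda_kU(B-be_k)+KS^\top F.$$

By (E1), (A.8) and (E4), this vector has norm at most $C(\lambda_k\rho_0+\tau)$. The claim follows because $\rho(x/\|x\|_2,u_k)=\min_a\|ax-u_k\|_2$, and we may take $a=1/(b\lambda_k)$. ∎

### A.3 Probabilistic lemmas

For $m\le t$ and $L>0$, let $\mathcal B_m(L)$ be the set of $m\times t$ matrices with Frobenius norm at most 1 and row norms at most $L/\sqrt m$. Matrices with fewer columns are padded with zeros. We use the standard symmetrization and contraction inequalities in the following form (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9).

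**Fact 1.** *Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs, independent of the i.i.d. variables $x_1,\dots,x_m$. For a uniformly bounded class of functions $f$,*
$$\mathbb E\sup_f\sum_i\big(f(x_i)-\mathbb Ef(x_i)\big)\le2\,\mathbb E\sup_f\sum_i\varepsilon_if(x_i).$$
*For a bounded set $T\subset\mathbb R^m$ and an $L$-Lipschitz function $\psi$,*
$$\mathbb E\sup_{z\in T}\sum_i\varepsilon_i\psi(z_i)\le L\,\mathbb E\sup_{z\in T}\sum_i\varepsilon_iz_i.$$

**Lemma 3.** *Let $x_1,\dots,x_m\in\mathbb R^N$ be i.i.d. with finite support, and let $X$ have rows $x_i^\top/\sqrt m$. Let $\mathcal G$ be a set of $N\times t$ matrices of Frobenius norm at most 1, with $0\in\mathcal G$. Put $\kappa^2=\sup_{G\in\mathcal G}\mathbb E\|G^\top x_1\|_2^2$. Then*

$$\mathbb E\Big(\sup_{F\in\mathcal B_m(L),\,G\in\mathcal G}\langle F,XG\rangle-\kappa\Big)_+\le3L\sqrt{\mathbb E\|x_1\|_2^2/m}.$$

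*Proof.* The case $\kappa=0$ is trivial. Otherwise, define the Huber function

$$\psi(z)=\max_{0\le a\le L}(az-\kappa a^2/2).$$

It is $L$-Lipschitz, and satisfies $\psi(0)=0$ and $\psi(z)\le z^2/(2\kappa)$.

Let $f_i$ be the rows of $\sqrt mF$. Then $\|f_i\|_2\le L$ and $\sum_i\|f_i\|_2^2\le m$, so

$$\langle F,XG\rangle\le\frac1m\sum_i\|f_i\|_2\|G^\top x_i\|_2\le\frac\kappa2+\frac1m\sum_i\psi(\|G^\top x_i\|_2).$$

Since $\mathbb E\psi(\|G^\top x_1\|_2)\le\kappa/2$, the positive part in the statement is at most

$$\sup_{G\in\mathcal G}\frac1m\sum_i\Big(\psi(\|G^\top x_i\|_2)-\mathbb E\psi(\|G^\top x_i\|_2)\Big),$$

which is nonnegative because $0\in\mathcal G$. By Fact 1, its expectation is at most $(2L/m)\,\mathbb E\sup_G\sum_i\varepsilon_i\|G^\top x_i\|_2$.

Let $g\in\mathbb R^t$ be a standard Gaussian vector. For each $G\in\mathcal G$ we have $\mathbb E\|Gg\|_2\le1$, and hence

$$\sum_i\varepsilon_i\|G^\top x_i\|_2=\sqrt{\tfrac\pi2}\;\mathbb E_g\sum_i\varepsilon_i|x_i^\top Gg|\le\sqrt{\tfrac\pi2}\sup_{\|v\|_2\le1}\sum_i\varepsilon_i|x_i^\top v|.$$

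By contraction again, the last supremum has expectation at most $\mathbb E\|\sum_i\varepsilon_ix_i\|_2\le(m\,\mathbb E\|x_1\|_2^2)^{1/2}$. The resulting constant is $\sqrt{2\pi}<3$. ∎

**Lemma 4.** *For any symmetric $J\in\mathbb R^{n\times n}$ and any $L>0$,*

$$\mathbb E\Big(\sup_{F\in\mathcal B_t(L)}\|JS^\top F\|_F-\|J\|_{\rm op}\Big)_+\le\frac{3L\|J\|_F}{\sqrt t},\tag{A.9}$$

$$\mathbb E\sup_{F\in\mathcal B_t(L)}\Big(\langle F,\mathrm{off}(SJS^\top)F\rangle-\|J\|_{\rm op}\|F\|_F^2\Big)\le\frac{48L\|J\|_F}{\sqrt t}.\tag{A.10}$$

*Proof.* Inequality (A.9) is Lemma 3 with $x_i=Js_i$ and $\mathcal G$ equal to the Frobenius unit ball. The same argument applies to a sketch with any number $m\le t$ of rows.

For (A.10), let $m=t/2$. For $I\subset\{1,\dots,t\}$ of size $m$, let $S_I$ have rows $s_i^\top/\sqrt m$ for $i\in I$, and let $F_I$ be the corresponding submatrix of $F$. A given ordered pair $i\ne j$ satisfies $i\in I$ and $j\notin I$ for a fraction $t/(4(t-1))$ of these subsets. Therefore

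$$\langle F,\mathrm{off}(SJS^\top)F\rangle=\frac{2(t-1)}t\operatorname*{avg}_I\,\langle F_I,S_IJS_{I^c}^\top F_{I^c}\rangle.$$

For $F\in\mathcal B_t(L)$, put $a=\max\{\|F_I\|_F,1/2\}$ and $b=\max\{\|F_{I^c}\|_F,1/2\}$. Since $\|F_I\|_F^2+\|F_{I^c}\|_F^2\le1$, we have $ab\le1/2$. Also, $F_I/a$ and $F_{I^c}/b$ belong to $\mathcal B:=\mathcal B_m(\sqrt2L)$. It follows that

$$\langle F,\mathrm{off}(SJS^\top)F\rangle\le\operatorname*{avg}_I\,V_I,\qquad V_I:=\sup_{F',F''\in\mathcal B}\langle F',S_IJS_{I^c}^\top F''\rangle.$$

Condition on $S_{I^c}$, and apply Lemma 3 with $x_i=S_{I^c}Js_i$ for $i\in I$ and with $\mathcal G=\mathcal B$. The value of $\kappa$ is

$$\kappa_I=\sup_{F''\in\mathcal B}\|JS_{I^c}^\top F''\|_F.$$

Since $\mathbb E\|x_i\|_2^2=\|J\|_F^2$ unconditionally, Jensen's inequality gives $\mathbb E(V_I-\kappa_I)_+\le6L\|J\|_F/\sqrt t$. Inequality (A.9) for $m$ rows gives the same bound for $\mathbb E(\kappa_I-\|J\|_{\rm op})_+$. Thus the variable

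$$W(L):=\Big(\sup_{F\in\mathcal B_t(L)}\langle F,\mathrm{off}(SJS^\top)F\rangle-\|J\|_{\rm op}\Big)_+$$

has expectation at most $12L\|J\|_F/\sqrt t$.

Finally, if $F\in\mathcal B_t(L)$ and $2^{-i-1}<\|F\|_F\le2^{-i}$, then $F/\|F\|_F\in\mathcal B_t(2^{i+1}L)$. So the supremum in (A.10) is at most $\sum_{i\ge0}4^{-i}W(2^{i+1}L)$. Taking expectations gives the constant 48. ∎

**Lemma 5.** *Under Assumption C, we have $\mathbb P(\mathcal E)\ge1-\alpha$.*

*Proof.* For (E1), independence and $\|U^\top s_i\|_2^2\le\mu$ give

$$\mathbb E\|\Phi^\top\Phi-I\|_F^2\le\tfrac1t\mathbb E\|U^\top s_1\|_2^4\le k\eta^2,$$

$$\mathbb E\|KS^\top\Phi-U\Lambda\|_F^2\le\tfrac1t\mathbb E\big[\|Ks_1\|_2^2\|U^\top s_1\|_2^2\big]\le\delta^2.$$

The $i$th row of $M\Phi-\Phi\Lambda$ is

$$\frac1{\sqrt t}\,s_i^\top\Big(\frac1t\sum_{j\ne i}Ks_js_j^\top U-U\Lambda\Big).$$

The matrix in parentheses is independent of $s_i$ and has mean $-U\Lambda/t$. Hence

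$$\mathbb E\|M\Phi-\Phi\Lambda\|_F^2\le\frac{(t-1)\mu H^2+\|\Lambda\|_F^2}{t^2}\le\delta^2.$$

So (E1) fails with probability at most $(k+2)/C_0^2$.

Next, let $K_j=\sum_{i>j}\lambda_iu_iu_i^\top$, so that $\|K_j\|_{\rm op}=\lambda_{j+1}$ and $\|K_j\|_F\le H$. If $\Phi_j^\top F=0$, then

$$KS^\top F=K_jS^\top F,\qquad\langle F,MF\rangle\le\langle F,\mathrm{off}(SK_jS^\top)F\rangle.$$

The inequality holds because the difference of the two matrices is $\Phi_j\Lambda_j\Phi_j^\top$ minus its nonnegative diagonal. We now apply Lemma 4 and Markov's inequality three times. The supremum in (A.10) is nonnegative, since $F=0$ is allowed.

- For (E2), apply (A.10) to $F/\sqrt k$, with $J=K_j$ and $L=4\sqrt\mu$. For each $j$, the largest possible value of $\langle F,MF\rangle-\lambda_{j+1}\|F\|_F^2$ has expectation at most $192k\delta$. So (E2) fails with probability at most $192k^2/C_0$.
- For (E3), apply (A.10) to $F/\|F\|_F$, with $J=K_k$ and $L=4\sqrt\mu\,\Delta/(C_0\delta)$. The supremum has expectation at most $192\Delta/C_0$. Since $\lambda_{k+1}+\Delta/2\le\lambda_k-\Delta/2$, (E3) fails with probability at most $384/C_0$.
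- For (E4), apply (A.9) to $h/\max\{\|h\|_2,\delta/\lambda_k\}$, with $J=K_k$ and $L=4\sqrt\mu\,\lambda_k/\delta$. The supremum of $\|K_kS^\top F\|_F$ has expectation at most $13\lambda_k$. So (E4) fails with probability at most $13/C_0$.

The failure probabilities of (E1) through (E4) sum to at most $600k^2/C_0=\alpha/2$.

For (E5), write $\|M\|_F^2=\frac{t-1}t\,\Gamma$, where $\Gamma$ is the average of $g(s_i,s_j):=(s_i^\top Ks_j)^2$ over $i\ne j$. Since $\mathbb E\Gamma=H^2$, the first inequality in (E5) fails with probability at most $C_0^{-2}\le\alpha/4$.

Because $\|A^\top s_i\|_2^2\le R$, we have $g\le R^2$ and $g_1(s):=\mathbb Eg(s,s_2)=\|Ks\|_2^2\le HR$. The variance formula for U-statistics gives

$$\operatorname{var}\Gamma\le\frac4t\,\mathbb Eg_1^2+\frac2{t(t-1)}\,\mathbb Eg^2\le4H^4(b+b^2),\qquad b:=\frac R{tH}.$$

If $b>\alpha/128$, the second inequality in (E5) holds deterministically. Otherwise, Chebyshev's inequality gives $\mathbb P(\Gamma<H^2/2)\le32b\le\alpha/4$. Outside this event, $\|M\|_F\ge H/2$. ∎

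### A.4 Proof of Theorem 3

#### A.4.1 Matrices defined by distributions

Let $P$ be a finitely supported distribution on a sphere centered at the origin. Let $A_P$ have one row $\sqrt{P(\{x\})}\,x^\top$ for each atom $x$. Under squared-length sampling, the rows of $\sqrt t\,\tilde A$ are i.i.d. with law $P$. Moreover,

$$G:=A_P^\top A_P=\mathbb E_P[xx^\top],\qquad\mu(A_P)=\max_x(x^\top v_1)^2/\lambda_1.$$

A vector $w$ produces the squared error

$$\rho(\hat u_1,u_1)^2=\min_{a\in\mathbb R}\,(aw-v_1/\sigma_1)^\top G\,(aw-v_1/\sigma_1).\tag{A.11}$$

Replacing a row $a_l$ by two copies of $a_l/\sqrt2$ changes none of these quantities, nor the law of $\tilde A$. We may therefore give all matrices under comparison the same number $n\ge d$ of rows. Coordinates are indexed from 0 below.

#### A.4.2 Proof of part (a)

Put

$$\nu=\mu/2,\qquad m=\lfloor r_2\rfloor-2\ge r_2/4,\qquad\theta=1-\gamma,\qquad\zeta=\min\Big\{\frac\gamma2,\sqrt{\frac{\nu m}{24t}}\Big\},$$

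and let $R=\nu(1+m\theta)$. For $\omega\in\{\pm1\}^m$, define $P_\omega$ as follows. With probability $1/\nu$, let

$$x=\sqrt\nu\,\big(e_0+\sqrt{m\theta}\,\varepsilon\,e_J\big),$$

where $J$ is uniform on $\{1,\dots,m\}$ and $\varepsilon$ is a sign with $\mathbb E[\varepsilon\mid J]=\zeta\omega_J$. Otherwise, let $x$ be $\sqrt R$ times a uniformly chosen one of $\lceil4R^2\rceil$ further basis vectors.

*Membership in $\mathcal A_0$.* The matrix $G$ has two diagonal blocks. The eigenvalues of the second block are at most $1/4$, and their squares sum to at most $1/4$. With $\bar\omega=\omega/\sqrt m$, the first block is

$$\begin{pmatrix}1&\zeta\sqrt\theta\,\bar\omega^\top\\ \zeta\sqrt\theta\,\bar\omega&\theta I_m\end{pmatrix}.$$

Its leading eigenvalue satisfies $1\le\lambda_1\le1+\zeta$. Its other eigenvalues lie in $[\theta-\zeta,\theta]\subset[1/4,\theta]$. The leading eigenvector satisfies

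$$\frac{v_1}{\sigma_1}=b\,(1,\beta\bar\omega),\qquad\beta=\frac{\zeta\sqrt\theta}{\lambda_1-\theta}\in\Big[\frac\zeta{3\gamma},\frac12\Big],\qquad b^2=\frac1{(1+\beta^2)\lambda_1}\ge\frac12,$$

with $b>0$. Consequently, $\gamma(A)\ge\gamma$, $r_2(A)\le m+2\le r_2$, and $r(A)\le R\le r$. Also, $\mu(A)\le\nu(1+\beta)^2/(1+\beta^2)\le\mu$. So every $A_{P_\omega}$ belongs to $\mathcal A_0$.

*Reduction to estimating signs.* Given $\hat w$, put $\hat\omega_j=\operatorname{sign}(\hat w_0\hat w_j)$, breaking ties arbitrarily. Let $f$ be the fraction of indices with $\hat\omega_j\ne\omega_j$, and consider any $a\in\mathbb R$.

If $a\hat w_0\le0$, then coordinate 0 of $a\hat w-v_1/\sigma_1$ has magnitude at least $b$. If $a\hat w_0>0$, then each incorrectly estimated sign gives a coordinate of magnitude at least $b\beta/\sqrt m$. Since the first block of $G$ is at least $I/4$, (A.11) yields

$$\rho(\hat u_1,u_1)^2\ge\beta^2f/8.$$

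*The testing bound.* We use Assouad's method (Tsybakov, 2009, Chapter 2). If $\omega$ and $\omega'$ differ in one coordinate, then

$$\mathrm{KL}\big(P_\omega^{\otimes t},P_{\omega'}^{\otimes t}\big)=\frac t{\nu m}\,\zeta\log\frac{1+\zeta}{1-\zeta}\le\frac{3t\zeta^2}{\nu m}\le\frac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$. Under a uniform prior on $\omega$, each sign is therefore estimated incorrectly with probability at least $3/8$. Hence $\mathbb Ef\ge3/8$ for some $\omega$. Since $f\le1$, this implies $\mathbb P(f\ge1/16)\ge1/3$. The proof is completed by $\beta\ge\zeta/(3\gamma)\ge c\min\{1,T_1\}$. ∎

#### A.4.3 Proofs of parts (b) and (c)

*Two families of matrices.* Suppose for now that $1\le\mu\le t\le r/220$. Put

$$m_1=\big\lceil100\max\{t^2/\mu^2,\ r/\mu\}\big\rceil,\qquad m_0=\lceil100r^2\rceil\ge m_1,\qquad d=2m_0+1.$$

For $m\in\{m_0,m_1\}$, define a distribution $P_m$ on $\mathbb R^d$ as follows. With probability $1/\mu$, draw a *signal row*

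$$x=\sqrt\mu\,e_0+\sqrt{r-\mu}\;\varepsilon\,e_J,$$

where $J$ is uniform on $\{1,\dots,m\}$ and $\varepsilon$ is an independent uniform sign. Otherwise, let $x=\sqrt r\,e_J$, where $J$ is uniform on $\{m_0+1,\dots,2m_0\}$.

The matrix $G$ is diagonal. It has the entry 1 at coordinate 0, the entry

$$\theta_m=\frac{r-\mu}{\mu m}\le\frac1{100}$$

at coordinates $1,\dots,m$, and $m_0$ further entries of size at most $r/m_0$. All other entries vanish. Thus $v_1=e_0$, the coherence is $\mu$, the stable rank is $r$, and the relative gap exceeds $1/2$. When $m=m_0$, we also have $r_2(A)\le1+2r^2/m_0\le2$.

Let $O$ be an independent Haar orthogonal $d\times d$ matrix, and give the procedure a sketch of $A_{P_m}O^\top$. It observes $Ox_1,\dots,Ox_t$, where the $x_i$ are i.i.d. from $P_m$. These inputs lie in $\mathcal A$ for $m=m_1$, and in $\mathcal A_0$ for $m=m_0$.

*The two families are nearly indistinguishable.* Let $\mathcal D$ be the event that the $t$ indices $J$ are distinct. For either value of $m$,

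$$\mathbb P(\mathcal D^c)\le\frac{t^2}2\Big(\frac1{\mu^2m}+\frac1{m_0}\Big)\le0.01.$$

On $\mathcal D$, the Gram matrix of the $x_i$ has diagonal $r$. An off-diagonal entry equals $\mu$ if both rows are signal rows, and 0 otherwise. Coupling the signal indicators therefore makes the Gram matrices of the two experiments agree with probability at least $0.98$.

Given the $x_i$, the law of $(Ox_1,\dots,Ox_t)$ depends only on their Gram matrix. So the two laws of the sketch are within $0.02$ in total variation.

*No procedure finds $v_1$.* Let $w=O^\top\hat w$. We claim that, for either value of $m$,

$$\mathbb P\Big(w_0^2\le\frac{110\,t}r\sum_{j=0}^mw_j^2\Big)\ge0.79.\tag{A.12}$$

Let $N$ be the number of signal rows. With probability at least $0.89$, both $\mathcal D$ and $N\le10t/\mu$ hold. Condition on such a sample $x_1,\dots,x_t$, and on the internal randomness of the procedure.

Let $V=\operatorname{span}(e_0,\dots,e_m)$, let $W\subset V$ be the span of the signal rows, and let $W'$ be the orthogonal complement of $W$ in $V$. Write $\Pi_V$ and $\Pi_W$ for the corresponding projections. The signal rows have Gram matrix $(r-\mu)I+\mu\mathbf 1\mathbf 1^\top$, and each has inner product $\sqrt\mu$ with $e_0$. Hence

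$$\|\Pi_We_0\|_2^2=\frac{\mu N}{r-\mu+\mu N}\le\frac{10t}r,\qquad\dim W'\ge\frac m2\ge\frac rt.$$

Every $x_i$ is orthogonal to $W'$. Let $T$ be an orthogonal map that acts as the identity on the orthogonal complement of $W'$. Replacing $O$ by $OT$ preserves the law of $O$, leaves the sketch unchanged, and replaces $w$ by $T^\top w$. Averaging over a Haar-distributed $T$ of this kind gives

$$\mathbb E\Big[\frac{w_0^2}{\|\Pi_Vw\|_2^2}\Big]\le\|\Pi_We_0\|_2^2+\frac1{\dim W'}\le\frac{11t}r,$$

where $0/0$ is read as 0. Markov's inequality now proves (A.12).

*Part (c).* Use the construction with $\mu$ replaced by 1 and with $m=m_0$. We have $\rho(\hat w/\|\hat w\|_2,v_1)^2=1-w_0^2/\|w\|_2^2$. By (A.12), the claim holds for at least one value of $O$.

*Part (b).* Continue to assume $\mu\le t\le r/220$, and take $m=m_1$. On the event in (A.12), we have $\sum_{j=1}^mw_j^2\ge w_0^2\,r/(220t)$. Therefore

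$$1-\rho(\hat u_1,u_1)^2=\frac{w_0^2}{w^\top Gw}\le\Big(1+\frac{\theta_{m_1}r}{220\,t}\Big)^{-1}.$$

By the choice of $m_1$,

$$\frac{\theta_{m_1}r}t\ge\frac1{202}\min\Big\{\frac{\mu r^2}{t^3},\frac rt\Big\}\ge\frac1{202}\min\{T_2^2,1\}.$$

Thus the error is at least $c\min\{1,T_2\}$ with probability at least $0.79$. Since (1.1) holds for every $O$, we have $\hat q\ge c\min\{1,T_2\}$ with probability at least $0.69$.

This last event depends only on the sketch and the internal randomness. It therefore has probability at least $0.67$ when $m=m_0$. The same bound then holds for some fixed value of $O$, which gives a matrix in $\mathcal A_0$.

Separately, for every $t$, part (a) and (1.1) give a matrix in $\mathcal A_0$ for which $\hat q\ge c\min\{1,T_1\}$ with probability at least $1/3-1/10>1/5$. When $\mu\le t\le r/220$, choose whichever of the two matrices corresponds to the larger of $T_1$ and $T_2$. If $t<\mu$, then $T_1\ge1$. If $t>r/220$, then $T_2\le220\,T_1$. In these two remaining cases, the bound involving $T_1$ suffices after decreasing $c$. ∎

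### A.5 Proof of Proposition 1

Let $m=\lceil t^2/10\rceil$, and let $P$ be the law of

$$x=e_0+10\sqrt t\,\varepsilon\,e_J,$$

where $J$ is uniform on $\{1,\dots,m\}$ and $\varepsilon$ is an independent uniform sign. Then $G=\operatorname{diag}(1,\theta I_m)$ with $\theta=100t/m\in[500/t,1000/t]$. The stated properties of $A=A_P$ follow.

Let $N$ be the number of sampled rows whose index $J$ occurs more than once. We have

$$\mathbb P(N=0)\le e^{-t(t-1)/(2m)}\le0.01,\qquad\mathbb EN\le t^2/m\le10.$$

So $1\le N\le200$ with probability at least $0.94$. We work on this event.

Let $(\tilde\lambda,z)$ be a leading eigenpair of $\tilde A\tilde A^\top$, with $\|z\|_2=1$. Put $w=\tilde A^\top z$, which is proportional to $\tilde v_1$. Then $\|w\|_2^2=\tilde\lambda$ and $w_0=\mathbf 1^\top z/\sqrt t$. A repeated index gives a diagonal entry of $\tilde A^\top\tilde A$ that is at least 200, so $\tilde\lambda\ge200$.

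For a row $i$ whose index is not repeated, the eigenvalue equation reads $(\tilde\lambda-100)z_i=\mathbf 1^\top z/t$. These rows contribute at most $|\mathbf 1^\top z|/100$ to $|\mathbf 1^\top z|$, and the other rows contribute at most $\sqrt N$. Hence $|\mathbf 1^\top z|\le2\sqrt N$, which gives $w_0^2\le800/t$. It follows that

$$\theta\sum_{j\ge1}w_j^2=\theta(\tilde\lambda-w_0^2)\ge\frac{500}t\cdot199\ge100\,w_0^2.$$

Therefore $1-\rho(\tilde u_1,u_1)^2=w_0^2/(w^\top Gw)\le1/101$, and so $\rho(\tilde u_1,u_1)\ge0.99$. ∎
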